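\documentclass{amsart}
\usepackage{mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\C}{\mathscr{C}}

\begin{document}

\title[Comparison theorems for losses]{Comparison theorems for losses in
the $M/GI/1/n$ queueing system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two $M/GI/1/n$ queues have the same input rate and different service time
distributions. We ask whether there is a buffer size $n$ for which the
first loses stochastically fewer customers during a busy period than the
second. Once such an inequality holds, it holds for all larger buffers. If
the first distribution is light-tailed and has a Cram\'er root, the answer
is decided by comparing one number, the effective load, for the two queues.
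Necessary and sufficient conditions are also obtained for arbitrary
distributions with finite means and different effective loads, and, at all
loads, for a heavy-tailed class containing the regularly varying
distributions of index less than $-1$. For NBU service times we bound the
required buffer size explicitly and show that the order of the bound is
optimal. The proofs use the fact, also established here, that for a given
input rate and buffer size the law of the number of losses determines the
service time distribution.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The question and earlier work}

Consider an $M/GI/1/n$ queue with input rate $\lambda$, with $n$ waiting
places, and with service time $\chi$ having the distribution function
$B=1-\overline B$. Let $L_n$ be the number of customers lost in a busy
period. The rate $\lambda$ is fixed throughout. All service times have
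finite positive means, an atom at zero is allowed, and
$\rho=\lambda\E\chi$. A star marks the quantities belonging to a second
distribution $B^*$.

Abramov \cite{Acont} studies the continuity of $L_n$ by stochastic
comparison with Galton--Watson processes. One of his tools is the order
relation $\C_\lambda$, introduced in \cite{Abook}. By
\cite[Lemma A1]{Acont}, $B\le_{\C_\lambda}B^*$ means that the number of
arrivals during one service is stochastically smaller under $B$ than under
$B^*$. This number is $L_0$. So $\C_\lambda$ is exactly the stochastic order
of losses in a queue \emph{without a buffer}, and it is natural to ask what
becomes of it when a buffer is added. Define
\begin{gather*}
B\le_{\C_{\lambda,n}}B^*\iff L_n\le_{st}L_n^*,\\
N(B,B^*)=\inf\{n\ge0:\ L_n\le_{st}L_n^*\},
\end{gather*}
with $\inf\emptyset=\infty$. \emph{For which pairs is $N(B,B^*)$ finite,
and how large is it?}

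We show that the relations $\C_{\lambda,n}$ form a strictly increasing chain
of partial orders. Its first member $\C_\lambda$ is given by infinitely many
inequalities. Its union is much simpler: for distinct light-tailed
distributions having Cram\'er roots, it is given by the single inequality
$m<m^*$ between the effective loads defined below (Theorem \ref{main}). As a
consequence we find all the geometric Galton--Watson processes whose
$(n+1)$st generation bounds $L_n$ for some $n$ (Corollary \ref{gw}). For two
underloaded queues with regular heavy tails the criterion is different, but
it is again one strict inequality (Corollary \ref{heavy}).

The closest earlier results are those of Abramov \cite{Aineq}, \cite{Acont}.
For NBU or NWU service they give one-sided bounds, valid for every $n$, by a
branching process with offspring mean $1/\E\e^{-\lambda\chi}-1$, and
\cite{Acont} also considers two-sided bounds for nearly memoryless service.
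These are sufficient conditions, and they do not give the best offspring
mean for large $n$. For deterministic service with $\rho=1$ that mean is
$\e-1$, whereas we show that every mean greater than $1$ eventually gives an
upper bound and every mean less than $1$ a lower bound.

The expectation and higher moments of $L_n$ are studied by Abramov
\cite{A97}, Pek\"oz \cite{Pek} and Wolff \cite{Wolff}. The role of the
Cram\'er root in the asymptotics of expectations is classical; see Tak\'acs
\cite{Tak} and the survey \cite{Asurv}. Miyazawa \cite{Miy} and Miyazawa and
Shanthikumar \cite{MS} compare stationary loss probabilities under the
convex order of service times. Righter \cite{Rig} and Pek\"oz, Righter and
Xia \cite{PRX} compare $L_n$ with $L_{n+1}$ in convex orders, for one service
time distribution. Our question has an analogue in the eventual stochastic
domination of convolution powers, studied by Aubrun and Nechita \cite{AN}
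and Mu, Pomatto, Strack and Tamuz \cite{MPST}. There the criterion involves
a whole moment generating function.

\subsection{Conditions on the service time distributions}

Let $A$ be the number of arrivals during a service time, and put
\begin{equation}\label{tk}
t_k=\Pr\{A>k\}=\int_0^\infty\lambda\e^{-\lambda x}\frac{(\lambda x)^k}{k!}
\overline B(x)\,\mathrm dx,\qquad T(z)=\sum_{k\ge0}t_kz^k .
\end{equation}
Then $0<t_k<1$ and $T(1)=\rho$. A divergent series with nonnegative terms is
given the value $+\infty$. Define
\[
\sigma=\sup\{z\ge0:\ T(z)\le1\}\in(0,\infty),\qquad m=1/\sigma .
\]
We call $m$ the \emph{effective load}. By monotone convergence
$T(\sigma)\le1$.

For $c>0$ and a nonnegative integer-valued random variable $\xi$, let
$\Gamma_c(\xi)$ denote the sum of $\nu$ independent copies of $\xi$, where
$\nu$ is independent of them and $\Pr\{\nu\ge j\}=(c/(1+c))^j$, $j\ge0$.

\medskip
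$\bullet$ \emph{Condition (R)}. The distribution $B$ has a Cram\'er root,
that is, $T(\sigma)=1$.

\medskip
$\bullet$ \emph{Condition (G)}. For some $c>0$ the pair $(B,B^*)$ satisfies
\[
t_k=O\big(\Pr\{\Gamma_c(A^*)>k\}\big),\qquad k\to\infty .
\]

\medskip
$\bullet$ \emph{Condition (S)}. We have $T(\sigma)<1$ and, as $k\to\infty$,
\[
\frac{t_{k+1}}{t_k}\to\frac1\sigma,\qquad
\sum_{j=0}^kt_jt_{k-j}\sim2T(\sigma)t_k .
\]

\medskip
$\bullet$ \emph{Condition (H)}. As $k\to\infty$, we have $t_{k+1}\sim t_k$
and $\sum_{j=0}^kt_jt_{k-j}\sim2\rho t_k$.

\medskip
$\bullet$ \emph{Condition (NBU)}. For all $x,y\ge0$ we have
$\overline B(x+y)\le\overline B(x)\overline B(y)$.

\subsection{Discussion of the conditions}\label{disc}

For $\rho\ne1$, Condition (R) says that $\sigma$ is a root, different from
$1$, of the equation $z=\E\e^{-\lambda(1-z)\chi}$. The condition always holds
when $\rho\ge1$. It also holds when $T$ is unbounded on its interval of
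convergence, as for bounded, gamma and phase-type service times. If it
fails, then $\rho<1$ and $\sigma\ge1$ is the radius of convergence of $T$.
For exponential service $m=\rho$.

We call $B$ \emph{light-tailed} if $\E\e^{s\chi}<\infty$ for some $s>0$, or
equivalently if $T$ has radius of convergence greater than $1$. In
particular, $m<1$ implies that $B$ is light-tailed.

Condition (G) is a weak restriction. It holds for every $B^*$ when $B$ is
light-tailed, by Lemma \ref{geo}(c) below with $c$ large. It also holds when
$\overline B\le C\overline{B^*}$ for a constant $C$, by \eqref{tk}. If $B^*$
is light-tailed, then $\Gamma_c(A^*)$ has an exponential moment, so (G) is
equivalent to $B$ being light-tailed. If $A^*$ is subexponential, then
$\Pr\{\Gamma_c(A^*)>k\}\sim ct_k^*$ (see \cite{FKZ}), so (G) is equivalent
to $t_k=O(t_k^*)$.

Condition (S) is the regularity condition of Chover, Ney and Wainger
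\cite{CNW} in the case where there is no root. Condition (H) says that $A$
belongs to the class $\mathcal S^*$ of Kl\"uppelberg \cite{Klu}, whose
members are subexponential. It holds if $\overline B$ varies regularly with
index less than $-1$, since then $t_k\sim\overline B(k/\lambda)$. When
$\rho<1$, Condition (H) is Condition (S) with $\sigma=1$.

The only pairs not settled by Theorem \ref{main} are those for which $m=m^*$
and $B$ has no root. Remark \ref{never} and Section 4 treat these under
further assumptions. We have no criterion for such pairs with arbitrary
tails.

\subsection{Plan of the paper and methods}

Section 2 proves that the relations $\C_{\lambda,n}$ are nested partial
orders and expresses the law of $L_n$ through a renewal sequence. Section 3
contains the main criterion. When $m<1$ its proof confines a random walk to a
rising corridor, and when $m\ge1$ it compares geometric sums. Section 4 deals
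with Conditions (S) and (H). Section 5 bounds $N(B,B^*)$ under Condition
(NBU) and shows that all the orders are different. Three technical lemmas
are proved in Appendices A, B and C.

\section{The order relations $\C_{\lambda,n}$}

Let $A_i$ be the number of arrivals during the $i$th service, and $Q_i$ the
number of customers left behind by it. Then $Q_0=1$ and
$Q_i=\min(Q_{i-1}-1+A_i,n)$ until $Q_i=0$, and the $i$th service produces
$(Q_{i-1}-1+A_i-n)^+$ losses. Put
\[
X_i=1+\sum_{j=1}^i(A_j-1),\qquad M_i=\max_{1\le j\le i}X_j .
\]
By induction, the first $i\ge1$ services produce $(M_i-n)^+$ losses, and
\begin{equation}\label{walk}
Q_i=X_i-(M_i-n)^+ .
\end{equation}
We write
\[
\phi_n(z)=\E z^{L_n},\qquad T_n(z)=\sum_{k\ge0}\Pr\{L_n>k\}z^k,\qquad
p_n=\Pr\{L_n>0\}.
\]
Thus $\phi_n(z)=1-(1-z)T_n(z)$ and $T_0=T$. The first service alone shows that
\begin{equation}\label{first}
\Pr\{L_n>k\}\ge t_{n+k}.
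\end{equation}

The idea of coupling two consecutive buffer sizes is due to Righter
\cite{Rig}. We need it in the following form.

\begin{lem}\label{rec}
Let $\xi_1,\xi_2,\dots$ be independent copies of $L_n$, and let $\tau$ be the
first index with $\xi_\tau=0$. Then $L_{n+1}=_{st}\sum_{i<\tau}(\xi_i-1)$.
Consequently,
\begin{equation}\label{phi}
\phi_{n+1}(z)\Big(1-\frac{\phi_n(z)-\phi_n(0)}z\Big)=\phi_n(0).
\end{equation}
\end{lem}

\begin{proof}
Use the same $A_i$ for the buffers $n$ and $n+1$. By \eqref{walk}, the larger
system does not empty before the smaller one. When the smaller one empties,
the larger one has lost $(L_n-1)^+$ customers and holds $\min(L_n,1)$
customers. So it either is empty with no losses, or starts afresh from one
customer. Repeating the argument gives the representation.
\end{proof}

\begin{thm}\label{order}
\textup{(i)} If $L_n\le_{st}L_n^*$, then $L_{n+1}\le_{st}L_{n+1}^*$. Hence
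$L_n\le_{st}L_n^*$ if and only if $n\ge N(B,B^*)$.

\textup{(ii)} If $L_n=_{st}L_n^*$ for some $n$, then $B=B^*$. Hence each
$\C_{\lambda,n}$ is a partial order.

\textup{(iii)} If $B(0)=B^*(0)=0$ and $L_n=_{st}L_j^*$, then $n=j$ and
$B=B^*$.
\end{thm}

\begin{proof}
In Lemma \ref{rec} take $\xi_i\le\xi_i^*$. Then $\tau\le\tau^*$, all the
summands are nonnegative, and (i) follows.

Let $\theta_n$ be the total time in a busy period during which the system is
full. Arrivals in that time do not affect the queue, so they may be taken
from a separate, independent Poisson process. Therefore
\begin{equation}\label{mixed}
\phi_n(z)=\E\e^{-\lambda(1-z)\theta_n}.
\end{equation}
Thus $\phi_n$ continues analytically to $\operatorname{Re}z<1$, with values in
$(0,1]$ on the negative half-line, and \eqref{phi} remains true there.
Letting $z\to-\infty$ in \eqref{phi} gives
$\phi_n(0)=\phi_{n+1}(-\infty)$. So $\phi_{n+1}$ determines $\phi_n(0)$, and
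then it determines
\[
\phi_n(z)=\phi_n(0)+z-\frac{z\phi_n(0)}{\phi_{n+1}(z)} .
\]
Descending in this way we recover $\phi_0(z)=\E\e^{-\lambda(1-z)\chi}$, and
(ii) follows.

In (iii) suppose that $n>j$. Descending $j$ times gives
$\phi_{n-j}=\phi_0^*$. Then
$B^*(0)=\phi_0^*(-\infty)=\phi_{n-j-1}(0)>0$, a contradiction. By symmetry
$n=j$, and (ii) applies.
\end{proof}

Define positive numbers $u_k$, $w_n$ and series $U_n$ by
\[
\sum_{k\ge0}u_kz^k=\frac{T(z)}{1-T(z)},\qquad w_n=1+\sum_{k<n}u_k,\qquad
U_n(z)=\frac1{w_n}\sum_{k\ge0}u_{n+k}z^k .
\]
The $w_n$ form the sequence of Tak\'acs \cite{Tak}, and \eqref{pn} below is
his ruin formula. The next lemma describes the whole law of $L_n$ in the same
terms. It is proved in Appendix A.

\begin{lem}\label{gf}
As formal power series,
\begin{equation}\label{TU}
T_n=\frac{U_n}{1+U_n}.
\end{equation}
In particular,
\begin{equation}\label{pn}
p_n=\frac{u_n}{w_{n+1}},\qquad 1-p_n=\frac{w_n}{w_{n+1}},
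\end{equation}
and, coefficient by coefficient,
\begin{equation}\label{coef}
U_n-U_n^2\le T_n\le U_n .
\end{equation}
The series $U_0$ has radius of convergence $\sigma$. For $z\ge0$ we have
$T_n(z)<1$ if and only if $T(z)<1$. Moreover $T_n(\sigma)\le1$, with equality
exactly under Condition \textup{(R)}.
\end{lem}

For $l\ge1$, the number $p_l$ is the probability that the walk $X$ rises at
least $l$ above its starting point before it falls below that point. Hence
$p_l$ decreases to the probability that $X$ never reaches $0$. The
probability of reaching $0$ is the least root in $[0,1]$ of
$\phi_0(z)-z=(1-z)(1-T(z))$. Together with \eqref{pn} this gives
\begin{equation}\label{limits}
p_n\to1-\min(\sigma,1),\qquad w_n^{1/n}\to\max(m,1).
\end{equation}

\section{Comparison of losses under Conditions (R) and (G)}

Put $V=(A-1)^+$, so that $\Pr\{V>k\}=t_{k+1}$. The following two lemmas are
proved in Appendices B and C.

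\begin{lem}\label{geo}
Let $\xi,\eta$ be nonnegative integer-valued random variables, and $b,c>0$.

\textup{(a)} If $b\Pr\{\xi>k\}\le c\Pr\{\eta>k\}$ for all $k\ge0$, then
$\Gamma_b(\xi)\le_{st}\Gamma_c(\eta)$.

\textup{(b)} $\Gamma_b(\Gamma_c(\xi))\le_{st}\Gamma_{c(1+b)}(\xi)$.

\textup{(c)} If $c_0=c\Pr\{\xi>0\}>0$, then for $j,k\ge0$
\[
\Pr\{\Gamma_c(\xi)\ge k+j\}\ge\Big(\frac{c_0}{1+c_0}\Big)^j
\Pr\{\Gamma_c(\xi)\ge k\}.
\]

\textup{(d)} $\Gamma_c(A)\le_{st}\Gamma_{1+4c/t_1}(V)$.
\end{lem}

Let $\Lambda_n$ be the number of losses before emptying when the chain $Q$
starts from $n$, with $\Lambda_0=0$. The descent from $y$ to $y-1$ is a busy
period with buffer $n-y+1$. Therefore
\begin{equation}\label{sum}
\Lambda_n=_{st}L_1+\dots+L_n
\end{equation}
with independent terms. Let $J_n$ be the number of losses in the first service
of a busy period that has any, and let $J_n=0$ if there is no such service.
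Such a service leaves the chain in state $n$, so
\begin{equation}\label{split}
L_n=_{st}J_n+\mathbf 1\{J_n>0\}\Lambda_n ,
\end{equation}
with $J_n$ and $\Lambda_n$ independent.

\begin{lem}\label{full}
For $n\ge1$ and $k\ge0$,
\[
\Gamma_{w_n}(V)\le_{st}\Lambda_n\le_{st}\Gamma_{nw_n}(V),\qquad
\Pr\{J_n>k\}\le\min(p_n,\,nw_nt_{k+1}).
\]
\end{lem}

\begin{thm}\label{main}
Let $B\ne B^*$.

\textup{(i)} If $m<m^*$ and Condition \textup{(G)} holds, then
$N(B,B^*)<\infty$.

\textup{(ii)} If $N(B,B^*)<\infty$, then Condition \textup{(G)} holds and
$m\le m^*$. The inequality is strict if $B$ satisfies Condition \textup{(R)}.

In particular, if $B$ is light-tailed and satisfies \textup{(R)}, then for
every $B^*\ne B$
\[
L_n\le_{st}L_n^*\ \text{ for all large }n\quad\iff\quad m<m^* .
\]
\end{thm}

\begin{proof}
\emph{Proof of} (ii). Let $L_n\le_{st}L_n^*$. We may assume that $n\ge1$. By
\eqref{first}, \eqref{sum} and Lemma \ref{full},
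\[
t_{n+k}\le\Pr\{L_n^*>k\}\le\Pr\{\Lambda_n^*>k\}
\le\Pr\{\Gamma_{nw_n^*}(A^*)>k\}.
\]
Lemma \ref{geo}(c) with $j=n$ now gives (G).

If $z<\sigma^*$, then $T_n(z)\le T_n^*(z)<1$ and hence $T(z)<1$, by Lemma
\ref{gf}. So $\sigma\ge\sigma^*$. If $\sigma=\sigma^*$ and $B$ satisfies (R),
then
\[
1=T_n(\sigma)\le T_n^*(\sigma)\le1 .
\]
The coefficients of these series are ordered, so they coincide. Theorem
\ref{order}(ii) then gives $B=B^*$, which was excluded.

\smallskip
\emph{Proof of} (i) \emph{when $m<1$.} Choose $m<r<q<\min(m^*,1)$. By Lemma
\ref{gf} there is a constant $C$ such that, for all $n$ and $k$,
\begin{equation}\label{up}
\Pr\{L_n>k\}\le u_{n+k}\le Cr^{n+k}.
\end{equation}
There is an $l\ge1$ with $p_l^*\ge q^l$. Otherwise
$w_l^*=\prod_{j<l}(1-p_j^*)^{-1}$ would be bounded, and
$u_l^*=p_l^*w_{l+1}^*=O(q^l)$. This is impossible, since $U_0^*$ has radius
of convergence $1/m^*<1/q$.

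Let $n\ge l$ and $j=\lceil(n+k)/l\rceil$. Run the walk $X^*$ in stages. A
stage succeeds, and the next one begins, when the walk has risen at least $l$
above the starting point of the stage without falling below that point. The
first $j$ stages succeed with probability $(p_l^*)^j$. During successful
stages $X_i^*\ge1$ and $M_i^*-X_i^*\le l-1$, so $Q_i^*\ge1$ by \eqref{walk}.
At the end of stage $j$ at least $1+jl-n>k$ customers have been lost. Hence
\[
\Pr\{L_n^*>k\}\ge q^{lj}\ge q^{n+k+l}.
\]
Comparing with \eqref{up}, we obtain $L_n\le_{st}L_n^*$ as soon as $n\ge l$
and $(q/r)^n\ge Cq^{-l}$.

\smallskip
\emph{Proof of} (i) \emph{when $m\ge1$.} By (G) and Lemma \ref{geo}(d), there
are constants $c$ and $C$ such that $Y=\Gamma_c(V^*)$ satisfies
\[
t_k\le Cg_k\quad\text{for all }k\ge0,\qquad\text{where }g_k=\Pr\{Y>k\}.
\]
Put
\[
b=\lceil Cnw_n\rceil,\qquad d=nb,\qquad a=w_n^*/c-1 .
\]
By \eqref{limits} and $m<m^*$, we have $a\to\infty$ and $d/a\to0$ as
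$n\to\infty$. Take $n$ so large that $a\ge b$. Lemmas \ref{full} and
\ref{geo}(a),(b) give
\begin{equation}\label{mid}
\Lambda_n\le_{st}\Gamma_{nw_n}(V)\le_{st}\Gamma_a(Y)
\le_{st}\Gamma_{w_n^*}(V^*)\le_{st}\Lambda_n^* .
\end{equation}
With probability $(a/(1+a))^d$ the sum $\Gamma_a(Y)$ has at least $d$ terms.
Given this, it is the sum of $d$ independent copies $Y_1,\dots,Y_d$ of $Y$
and an independent copy of $\Gamma_a(Y)$. So \eqref{split} and \eqref{mid}
yield
\begin{equation}\label{low}
L_n^*\ge_{st}K+\mathbf 1\{K>0\}\Gamma_a(Y),\qquad K=I(1+Y_1+\dots+Y_d).
\end{equation}
Here $I$, the $Y_i$ and $\Gamma_a(Y)$ are independent, and $I$ is a Bernoulli
variable with mean
\[
q_n=p_n^*\Big(\frac a{1+a}\Big)^d\longrightarrow1-\sigma^* .
\]

Fix $\alpha$ with $0\le1-\sigma<\alpha<1-\sigma^*$. By \eqref{limits}, for
large $n$ we have $p_n\le\alpha\le q_n(1-\e^{-n\alpha})$. The function
$x\mapsto q_n(1-\e^{-nx})$ is concave, increasing and zero at $0$. It is
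therefore at least $\min(\alpha,x)$ for all $x\ge0$. Taking $x=bg_k$ and
using Lemma \ref{full}, we obtain for every $k\ge0$
\begin{align*}
\Pr\{J_n>k\}&\le\min(\alpha,bg_k)\le q_n(1-\e^{-dg_k})\\
&\le q_n\Pr\Big\{\max_{i\le d}Y_i>k\Big\}\le\Pr\{K>k\}.
\end{align*}
Thus $J_n\le_{st}K$. The function $x+\mathbf 1\{x>0\}y$ is nondecreasing in
$x,y\ge0$, so \eqref{split}, \eqref{mid} and \eqref{low} give
$L_n\le_{st}L_n^*$.

The last assertion of the theorem follows because (G) always holds for a
light-tailed $B$.
\end{proof}

\begin{rem}\label{never}
Suppose that $m=m^*$, that $B$ has no root, and that $T^*$ has radius of
convergence greater than $\sigma$. Then $N(B,B^*)=\infty$. Indeed, $B^*$
satisfies (R), so $\phi_n^*(\sigma)=\sigma$ for all $n$. The series
$(\phi_n^*(z)-\phi_n^*(0))/z$ is therefore less than $1$ at $\sigma$. By
\eqref{phi} and induction, every $\phi_n^*$ converges beyond $\sigma$, and
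since $\sigma\ge1$ so does $T_n^*$. If $L_n\le_{st}L_n^*$, then by
\eqref{first} the series $T$ also converges beyond $\sigma$, and $B$ has a
root.
\end{rem}

Let $Z_j(r)$ be the size of the $j$th generation of the Galton--Watson process
with one ancestor and offspring generating function $1/(1+r-rz)$, $r>0$.

\begin{cor}\label{gw}
Let $B$ be any non-exponential service time distribution.

\textup{(i)} The inequality $Z_{n+1}(r)\le_{st}L_n$ holds for some $n$ if and
only if $r<m$.

\textup{(ii)} The inequality $L_n\le_{st}Z_{n+1}(r)$ holds for some $n$ if and
only if $r>m$ and $B$ is light-tailed.

In both cases the inequality then holds for all larger $n$.
\end{cor}

\begin{proof}
The number of losses in the $M/M/1/n$ queue with load $r$ is distributed as
$Z_{n+1}(r)$; see \cite[Corollary 2.2]{Aineq}. For this queue the series in
\eqref{tk} is $r/(1+r-rz)$. Its root is $1/r$ and its radius of convergence
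is $1+1/r$. Now apply Theorems \ref{order} and \ref{main}, Remark \ref{never},
and the description of (G) in Section \ref{disc}.
\end{proof}

The next corollary shows that the effect of variability changes direction at
$\rho=1$.

\begin{cor}
Let $B\ne B^*$, and let $B$ be smaller than $B^*$ in the convex order.

\textup{(i)} If $\rho<1$ and $B$ satisfies \textup{(R)}, then
$L_n\le_{st}L_n^*$ for all large $n$.

\textup{(ii)} If $\rho=1$, then $L_n$ and $L_n^*$ are not stochastically
comparable for any $n$.

\textup{(iii)} If $\rho>1$ and $B^*$ is light-tailed, then
$L_n\ge_{st}L_n^*$ for all large $n$.
\end{cor}

\begin{proof}
By strict convexity of the exponential function, $\phi_0(z)<\phi_0^*(z)$
whenever $z\ne1$ and $\phi_0(z)<\infty$. Recall that
$T(z)=(\phi_0(z)-1)/(z-1)$. In (i) we have $\sigma>1$ and $T^*(\sigma)>1$, so
$B$ is light-tailed and $m<m^*$. In (ii) both distributions satisfy (R) and
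$m=m^*=1$. In (iii) we have $\sigma^*<1$ and $T(\sigma^*)>1$, so $m^*<m$.
Theorem \ref{main} applies in each case.
\end{proof}

\section{Comparison of losses under Conditions (S) and (H)}

Every underloaded queue that is not light-tailed has $m=1$, so the effective
load does not distinguish between such queues. To compare them we use the
following special case of a known theorem.

\begin{lem}[Chover, Ney and Wainger {\cite[Theorem 1]{CNW}}]\label{cnw}
Let $v(z)=\sum v_kz^k$ have positive coefficients, and let $\sigma\ge1$.
Suppose that $v(\sigma)<1$, $v_{k+1}/v_k\to1/\sigma$ and
$\sum_{j=0}^kv_jv_{k-j}\sim2v(\sigma)v_k$. If $f$ is analytic in the open
unit disc, then the $k$th coefficient of $f(v(z))$ equals
$(f'(v(\sigma))+o(1))v_k$.
\end{lem}

Put $\kappa=\limsup_{k\to\infty}t_k/t_k^*$, and under Condition (S) put
\[
D=\frac{1-\rho}{(1-T(\sigma))^2}.
\]

\begin{thm}\label{tie}
Let $B\ne B^*$ both satisfy Condition \textup{(S)}, and let $m=m^*$. Then
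\[
N(B,B^*)<\infty\quad\iff\quad\kappa D<D^* .
\]
\end{thm}

\begin{proof}
By Lemma \ref{cnw},
\begin{equation}\label{uk}
u_k\sim\frac{t_k}{(1-T(\sigma))^2}.
\end{equation}
For fixed $l$, Condition (S) shows that $t_k^{-1}\sum_{j=l}^{k-l}t_jt_{k-j}$
tends to $2\sum_{j\ge l}t_j\sigma^j$ as $k\to\infty$. These sums decrease
with $l$, and the limit tends to zero as $l\to\infty$. Therefore
\begin{equation}\label{eps}
\varepsilon_n:=\sup_{k\ge2n}\frac1{t_k}\sum_{j=n}^{k-n}t_jt_{k-j}\to0 .
\end{equation}
By \eqref{uk} there is a constant $C$ such that the $k$th coefficient of
$U_n^2$ is at most
\[
\sum_{j=n}^{n+k}u_ju_{2n+k-j}\le C\varepsilon_nt_{2n+k}
\le C\varepsilon_nt_{n+k}.
\]
Also $w_n\to1+U_0(1)=1/(1-\rho)$. So \eqref{coef} and \eqref{uk} give
\[
\sup_{k\ge0}\Big|\frac{\Pr\{L_n>k\}}{Dt_{n+k}}-1\Big|\to0,\qquad n\to\infty .
\]
The same holds for $B^*$, and this proves sufficiency.

To obtain the strict inequality in the converse, we fix $n$ and let
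$k\to\infty$. Choose $n\ge N(B,B^*)$ so large that $U_n(\sigma)<1$ and
$U_n^*(\sigma)<1$. The coefficients $v_k$ of $U_n$ satisfy
\[
v_k\sim\frac{\sigma^{-n}t_k}{w_n(1-T(\sigma))^2}.
\]
They meet the assumptions of Lemma \ref{cnw}. Indeed, in
$\sum_jv_jv_{k-j}$ the terms with $l\le j\le k-l$ contribute
$O(\varepsilon_lv_k)$ by \eqref{eps}, and the other terms contribute
$(2+o(1))v_k\sum_{j<l}v_j\sigma^j$. Apply the lemma with $f(x)=x/(1+x)$. Using
$1+U_n=1/(1-T_n)$ and $w_n(1+U_n(1))=1/(1-\rho)$, we find
\[
\Pr\{L_n>k\}\sim\sigma^{-n}Dt_k\,\frac{(1-T_n(\sigma))^2}{1-T_n(1)},
\qquad k\to\infty,
\]
and likewise for $B^*$. The inequality $L_n\le_{st}L_n^*$ therefore implies
\[
\frac{\kappa D}{D^*}\le\frac{\psi(\sigma)^2}{\psi(1)},\qquad\text{where }
\psi=\frac{1-T_n^*}{1-T_n}=1-(T_n^*-T_n)(1+U_n).
\]
The series $T_n^*-T_n$ has nonnegative coefficients, and it is not zero by
Theorem \ref{order}(ii). Hence $0<\psi(\sigma)\le\psi(1)<1$, and
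$\kappa D<D^*$.
\end{proof}

\begin{rem}
By the Pollaczek--Khinchine formula, the stationary probability of $k+1$
customers in the $M/GI/1$ queue with infinite buffer is
$\pi_{k+1}=(1-\rho)u_k$. So the criterion of Theorem \ref{tie} can be written
as $\limsup_k\pi_k/\pi_k^*<1$.
\end{rem}

\begin{cor}\label{heavy}
Let $B\ne B^*$ both satisfy Condition \textup{(H)}. Then $N(B,B^*)<\infty$ if
and only if one of the following holds:

\textup{(i)} $\rho<1$, $\rho^*<1$ and $\kappa<(1-\rho)/(1-\rho^*)$;

\textup{(ii)} $\rho<1\le\rho^*$ and $\kappa<\infty$;

\textup{(iii)} $\rho\ge1$, $m<m^*$ and $\kappa<\infty$.
\end{cor}

\begin{proof}
Here (G) is equivalent to $\kappa<\infty$, which is therefore always
necessary. If $\rho\ge1$, then $B$ satisfies (R) and Theorem \ref{main}
applies. If $\rho,\rho^*<1$, then Theorem \ref{tie} applies with $\sigma=1$
and $D=1/(1-\rho)$.

Finally, let $\rho<1\le\rho^*$ and $\kappa<\infty$. For $0<\beta<1/\rho^*$ let
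$B_\beta$ be the distribution with tail $\beta\overline{B^*}$. It satisfies
(H), has load $\beta\rho^*<1$, and $N(B_\beta,B^*)=0$. For $\beta$ close to
$1/\rho^*$ we have $B_\beta\ne B$ and
$\kappa/\beta<(1-\rho)/(1-\beta\rho^*)$. Case (i) and Theorem \ref{order}(i)
then give $N(B,B^*)\le N(B,B_\beta)<\infty$.
\end{proof}

\section{The required buffer size under Condition (NBU)}

Put $s_n(x)=1+x+\dots+x^n$. In the proof of the next lemma the law of $L_n$ is
recovered from conditional means of its excesses. This is the idea behind
the barycentre function of Az\'ema and Yor \cite{AY}.

\begin{lem}\label{nbu}
Condition \textup{(NBU)} implies Condition \textup{(R)} and, for all
$n\ge1$ and $k\ge0$,
\[
\frac1{s_{n+1}(\sigma)}\Big(1-\frac1{s_n(m)}\Big)^k\le\Pr\{L_n>k\}\le
\frac1{s_n(\sigma)}\Big(1-\frac1{s_{n+1}(m)}\Big)^k .
\]
\end{lem}

\begin{proof}
We have $\Pr\{A\ge j\}=\E\overline B(\tau_j)$, where $\tau_j$ is a sum of $j$
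interarrival times. Therefore, as observed by Esary, Marshall and Proschan
\cite{EMP},
\begin{equation}\label{dnbu}
\Pr\{A\ge i+j\}\le\Pr\{A\ge i\}\Pr\{A\ge j\}.
\end{equation}
If the radius of convergence $z_0$ of $T$ is finite, Fekete's lemma gives
$\Pr\{A\ge j\}\ge z_0^{-j}$. So $T(z)\to\infty$ as $z\uparrow z_0$. This is
also true if $z_0=\infty$, and (R) follows.

Let $h(j)=\sum_{0\le i<j}\sigma^i$. Then $h(i+j)=h(i)+\sigma^ih(j)$ and
$\sigma^j=1+(\sigma-1)h(j)$. By Lemma \ref{gf},
$\E h(L_j)=T_j(\sigma)=1$ and $\E\sigma^{L_j}=\sigma$ for every $j$. Hence
\eqref{sum} gives $\E h(\Lambda_n)=h(n)$ and $\E\sigma^{\Lambda_n}=\sigma^n$.

Given $L_n>k$, let $\omega_k$ be the number of further losses during the
service in which loss number $k+1$ occurs. Then $L_n-k$ is distributed as
$1+\Lambda_n+\omega_k$ with independent terms. So, for all $n\ge0$,
\begin{equation}\label{xk}
x_k:=\E[h(L_n-k)\mid L_n>k]=s_n(\sigma)+\sigma^{n+1}\E h(\omega_k).
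\end{equation}
Conditioning on the index of that service and on the earlier services shows
that the law of $\omega_k$ is a mixture of the laws of $A-j$ given $A\ge j$,
$j\ge1$. By \eqref{dnbu} we have $\omega_k\le_{st}A$. Hence
$0\le\E h(\omega_k)\le1$, and
\begin{equation}\label{xb}
s_n(\sigma)\le x_k\le s_{n+1}(\sigma).
\end{equation}

The numbers $\Pi_k=\E h((L_n-k)^+)$ satisfy
\[
\Pi_0=1,\qquad\Pi_k=x_k\Pr\{L_n>k\},\qquad\Pi_k=\Pr\{L_n>k\}+\sigma\Pi_{k+1}.
\]
Consequently,
\begin{equation}\label{prod}
\Pr\{L_n>k\}=\frac1{x_k}\prod_{j<k}m\Big(1-\frac1{x_j}\Big).
\end{equation}
Now use \eqref{xb} and the identity $m(1-1/s_n(\sigma))=1-1/s_n(m)$.
\end{proof}

\begin{thm}\label{size}
Let $B$ and $B^*$ satisfy Condition \textup{(NBU)}, and let
$\delta=\log(m^*/m)>0$. Then
\begin{equation}\label{N1}
N(B,B^*)\le\Big\lceil\frac1\delta\log\big(1+\max(m,1/m^*)\big)\Big\rceil .
\end{equation}
If in addition $m\le1\le m^*$, then
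\begin{equation}\label{N2}
N(B,B^*)\le\big\lceil\sqrt{2/\delta}\,\big\rceil .
\end{equation}
Neither power of $\delta$ can be improved. Namely, if $B$ is a fixed
deterministic distribution, $B^*$ is exponential and $\delta\downarrow0$, then
$N(B,B^*)$ has exact order $\delta^{-1}$ when $\rho<1$ and $\delta^{-1/2}$
when $\rho=1$.
\end{thm}

\begin{proof}
By Lemma \ref{nbu}, we have $L_n\le_{st}L_n^*$ provided that
\[
s_{n+1}(m)\le s_n(m^*)\quad\text{and}\quad s_{n+1}(\sigma^*)\le s_n(\sigma).
\]
Since $m^*=m\e^\delta$ and $\sigma=\sigma^*\e^\delta$, these are the
inequality
\[
\sum_{j=1}^nx^{j-n-1}(\e^{j\delta}-1)\ge1
\]
for $x=m$ and for $x=1/m^*$. Keeping only the term $j=n$ gives \eqref{N1}. If
$x\le1$, the sum is at least $\delta n(n+1)/2$, which gives \eqref{N2}.

Now let $B$ be deterministic, so that $A$ has a Poisson distribution. The
ratios $\Pr\{A=j+i+1\}/\Pr\{A=j+i\}=\rho/(j+i+1)$ strictly decrease in $j$.
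So the laws of $A-j$ given $A\ge j$ are distinct and stochastically
decreasing, and
\[
\E h(\omega_0)\le\gamma:=\E[h(A-1)\mid A\ge1]<\E h(A)=1 .
\]
By \eqref{xk} and \eqref{prod},
$1/p_n\le s_{n+1}(\sigma)-(1-\gamma)\sigma^{n+1}$. For exponential $B^*$ we
have $\omega_0^*=_{st}A^*$, so $1/p_n^*=s_{n+1}(\sigma\e^{-\delta})$. At
$n=N(B,B^*)$ we have $p_n\le p_n^*$, and therefore
\[
1-\gamma\le m^{n+1}\big(s_{n+1}(\sigma)-s_{n+1}(\sigma\e^{-\delta})\big)
\le\delta\sum_{j=1}^{n+1}jm^{n+1-j}.
\]
If $\rho<1$, then $m<1$ and the right-hand side is at most
$\delta(n+1)/(1-m)$. If $\rho=1$, it equals $\delta(n+1)(n+2)/2$. These are
the required lower bounds for $n$.
\end{proof}

\begin{rem}
The slower server can be the better one. The $M/D/1/n$ queue with load
$\frac12\log3\approx0.549$ has $m=1/3$. By \eqref{N1}, for every $n\ge3$ it
loses stochastically fewer customers in a busy period than the $M/M/1/n$
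queue with load $1/2$. For $n=0$ this fails, because $\E L_0=\rho$.
\end{rem}

\begin{cor}
Every nonnegative integer is a value of $N$. Hence, on service time
distributions with a possible atom at zero, each $\C_{\lambda,n}$ is strictly
contained in $\C_{\lambda,n+1}$.
\end{cor}

\begin{proof}
By Theorem \ref{size}, $N$ takes arbitrarily large finite values. Let
$B^{[j]}$ be the distribution of the time $\theta_j$ in \eqref{mixed}. Its
mean $\E L_j/\lambda$ is positive, and it is finite by Lemma \ref{rec}. The
variable $L_0$ for $B^{[j]}$ has the law of $L_j$ for $B$. By Lemma \ref{rec},
the variable $L_n$ for $B^{[j]}$ then has the law of $L_{n+j}$ for $B$. So
$N(B^{[j]},B^{*[j]})=N(B,B^*)-j$ whenever $j\le N(B,B^*)<\infty$.
\end{proof}

\section*{Appendix A: The proof of Lemma \ref{gf}}

We prove by induction that $U_n=T_n/(1-T_n)$, which is equivalent to
\eqref{TU}. For $n=0$ this is the definition. Assume it for $n$, and write
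$T_n(z)=p_n+zR(z)$. Then
\[
\frac{\phi_n(z)-\phi_n(0)}z=p_n-(1-z)R(z),
\]
and \eqref{phi} gives $T_{n+1}=R/(1-p_n+(1-z)R)$. Hence
\begin{align*}
\frac{T_{n+1}}{1-T_{n+1}}=\frac R{1-T_n}
&=\frac{1-p_n}z\Big(\frac1{1-T_n}-\frac1{1-p_n}\Big)\\
&=\frac{U_n(z)-U_n(0)}{z(1+U_n(0))}=U_{n+1},
\end{align*}
because $1+U_n(0)=w_{n+1}/w_n$. Setting $z=0$ in \eqref{TU} gives \eqref{pn}.
The identity $T_n=U_n-U_nT_n$ gives first the upper and then the lower bound
in \eqref{coef}.

The identity $U_n=\sum_{j\ge1}T_n^j$ involves only nonnegative coefficients,
so it holds in $[0,\infty]$ for every $z\ge0$. Thus
\[
T_n(z)<1\iff U_n(z)<\infty\iff U_0(z)<\infty\iff T(z)<1 .
\]
Since $T(z)<1$ for $z<\sigma$ and $T(z)>1$ for $z>\sigma$, the radius of
convergence of $U_0$ is $\sigma$. Letting $z\uparrow\sigma$ gives
$T_n(\sigma)\le1$. The equivalence at $z=\sigma$ gives the case of equality.

\section*{Appendix B: The proof of Lemma \ref{geo}}

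We have
\[
\E z^{\Gamma_c(\xi)}=\frac1{1+cv(z)},\qquad
v(z)=1-\E z^\xi=(1-z)\sum_{k\ge0}\Pr\{\xi>k\}z^k .
\]
So the law of $\Gamma_c(\xi)$ depends only on the products $c\Pr\{\xi>k\}$.

(a) Put $d=\max(b,c)$. Let $\xi'$ and $\eta'$ have the tails
$(b/d)\Pr\{\xi>k\}$ and $(c/d)\Pr\{\eta>k\}$, $k\ge0$. Then
$\xi'\le_{st}\eta'$, and
$\Gamma_b(\xi)=_{st}\Gamma_d(\xi')\le_{st}\Gamma_d(\eta')=_{st}\Gamma_c(\eta)$.

(b) The generating function of $\Gamma_b(\Gamma_c(\xi))$ is
$(1+cv)/(1+c(1+b)v)$. Adding an independent copy of $\Gamma_c(\xi)$ therefore
produces $\Gamma_{c(1+b)}(\xi)$.

(c) We have $\Gamma_c(\xi)=_{st}\Gamma_{c_0}(\xi')$, where $\xi'\ge1$ has the
law of $\xi$ given $\xi>0$. With probability $(c_0/(1+c_0))^j$ the latter sum
has at least $j$ terms. Given this, the first $j$ terms add up to at least
$j$, and the rest form a copy of the whole sum.

(d) With probability $1/4$ the sum $\Gamma_1(V)$ has at least two terms. Hence
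\[
\Pr\{\Gamma_1(V)>k\}\ge\tfrac14\Pr\{V\ge1\}\Pr\{V\ge k\}\ge\tfrac14t_1t_k .
\]
By (a) and (b),
$\Gamma_c(A)\le_{st}\Gamma_{4c/t_1}(\Gamma_1(V))\le_{st}\Gamma_{1+4c/t_1}(V)$.

\section*{Appendix C: The proof of Lemma \ref{full}}

Let $1\le y\le n$. The chain $Q$ moves down by at most one unit per step. To
go from $y$ to $0$ without returning to $y$, it must first step down, which
has probability $1-p_0$. Then, for each $j=1,\dots,y-1$, it must pass from
$y-j$ to $y-j-1$ without reaching $y$ or more, which has probability
$1-p_j$. By \eqref{pn} the product of these probabilities is $1/w_y$.

The chain started from $n$ is certain to visit $y$, so its expected number of
visits to $y$, counting time $0$, is $w_y$. For the chain started from $1$
this expectation is at most $w_y$.

A service begun in state $y$ produces more than $k$ losses with probability
$t_{k+n+1-y}$. For the chain started from $n$, the expected number of services
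with more than $k$ losses is therefore
\[
\ell_k=\sum_{y=1}^nw_yt_{k+n+1-y},\qquad\text{and}\qquad
w_nt_{k+1}\le\ell_k\le nw_nt_{k+1}.
\]
For the chain started from $1$ it is at most $\ell_k$. Hence
$\Pr\{J_n>k\}\le nw_nt_{k+1}$, and clearly $\Pr\{J_n>k\}\le p_n$.

For the chain started from $n$, let $\xi$ be the number of losses in the first
service that has any, with $\xi=0$ if there is none. Put $f=\Pr\{\xi=0\}>0$.
Each service with losses returns the chain to $n$. Thus $\Lambda_n$ is the sum
of independent copies of $\xi$ up to the first zero, and
\[
\E z^{\Lambda_n}=\frac f{1+f-\E z^\xi},\qquad\ell_k=\frac{\Pr\{\xi>k\}}f .
\]
The first formula says that $\Lambda_n=_{st}\Gamma_{1/f}(\xi)$. The second one,
with the bounds on $\ell_k$ and Lemma \ref{geo}(a), gives
$\Gamma_{w_n}(V)\le_{st}\Lambda_n\le_{st}\Gamma_{nw_n}(V)$.

\end{document}
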